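# On the local minimax rate and the weak limit of the ML estimate of the center of a symmetric convex domain in $R^k$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $n$ uniform points from a centrally symmetric convex body in $R^k$, $k\ge2$, whose center and shape are both unknown. For every body and every direction we find the local minimax accuracy for estimating the center, up to constants depending only on $k$. The neighborhood of a body consists of the symmetric convex bodies between it and its floating body. The answer is an explicit matrix built from the widths of the caps of probability $1/n$. It is attained by the nonparametric maximum likelihood estimate, which minimizes a convex function and needs no tuning. Under a Lindeberg type condition on the caps, this estimate is asymptotically normal. For $L_p$ balls the rate changes at $p=k+3$, and normality holds for $1<p\le k+3$.

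*Keywords and phrases:* adaptation, center of symmetry, convex body, floating body, maximum likelihood, random polytope, weak limit.

*AMS subject classifications:* 62G05, 62G20, 60D05.

## 1. Introduction

Sightings of an animal, or the positions of the plants in a colony, are scattered over a region that is never seen directly. Much is known about recovering such a region when it is convex. See Ripley and Rasson (1977) and Brunel (2018). If the region is symmetric, its center is the first thing one would like to know.

Tsai and DasGupta (2004) estimated an $L_p$ ball with a known center. For an unknown center they found maximum likelihood difficult and used the sample mean instead. They saw that this can badly distort the estimated set, and ended by asking for a better estimate of the center. We take up their question without any parametric assumption on the shape.

In regular models, ignorance of a symmetric density costs nothing in estimating its center; see Stone (1975). On the line, versions of this principle hold for nonregular densities too. See Kao et al. (2024), Compton and Valiant (2025), and Wang and Gao (2026), the last of which attains the known-shape rate for every symmetric log-concave density. For $k\ge2$, the closest work we know concerns the volume of a support and other integrals over it, where the rate $n^{-(k+3)/(2k+2)}$ appears. See Gayraud (1997), Baldin and Reiß (2016), and Last and Molchanov (2022). That work makes no use of symmetry and does not tell us how well the center of a given body can be found.

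Let $K=-K$ be a convex body in $R^k$, $k\ge2$, and let $X_1,\dots,X_n$ be independent and uniform on $S=\theta+K$. Both $\theta$ and $K$ are unknown. Write $|A|$ for the volume of $A$ in the appropriate dimension, and $h(y)=\max_{x\in K}\langle x,y\rangle$. For a unit vector $u$, define $w_n(u)$ by
$$|\{x\in K:\langle x,u\rangle\ge h(u)-w_n(u)\}|=|K|/n .$$
The role of the Fisher information will be played by
$$I_n=I_n(K)=\frac{|K|}{n}\int_{S^{k-1}}\frac{uu^\top}{w_n(u)^{k+2}}\,du. \tag{1}$$
Put $\|t\|_n=(t^\top I_nt)^{1/2}$ and $\sigma_n(u)=(u^\top I_n^{-1}u)^{1/2}$.

Our results are as follows. The maximum likelihood (ML) estimate satisfies $\|\hat\theta-\theta\|_n=O_P(1)$, uniformly over all symmetric convex bodies of a given dimension (Theorem 1). No estimate of $\langle u,\theta\rangle$ has error of smaller order than $\sigma_n(u)$ throughout a small neighborhood of $(\theta,K)$ (Theorem 2). If $\sup_u\sigma_n(u)/w_n(u)\to0$, then $\hat\theta$ is asymptotically normal with covariance of order $I_n^{-1}$ (Theorem 3). None of these theorems assumes smoothness. It follows that the local minimax rate is $1/n$ in all directions exactly when $K$ has facets whose normals span $R^k$. For the $L_p$ ball we obtain:

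| Shape | Order of $\sigma_n(u)$ |
|---|---|
| $p=1$ or $p=\infty$ | $n^{-1}$ |
| $1<p<k+3$ | $n^{-(k+3)/(2k+2)}$ |
| $p=k+3$ | $n^{-(k+3)/(2k+2)}(\log n)^{-(k-1)/2}$ |
| $k+3<p<\infty$ | $n^{-p/(p+k-1)}$ |

## 2. Estimation

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $k$, and $n$ exceeds such a constant. Matrices are compared as quadratic forms. The Euclidean norm is $\|\cdot\|$, the norm with unit ball $B$ is $\|\cdot\|_B$, and $B^\circ$ is the polar of $B$.

By John's theorem, a convex body $A$ contains an ellipsoid whose $k$-fold dilate about its center contains $A$. Hence $|A-A|\asymp|A|$ and $|(A-A)^\circ|\asymp1/|A|$. Also, if $A$ has dimension $k-1$, then $\int_{A^k}|\mathrm{conv}(x_1,\dots,x_k)|^j\asymp|A|^{k+j}$ for $j=2,4$.

When a vector $t\ne0$ is under discussion, we call its direction *vertical*. Then $\pi$ is the projection onto $t^\perp$, and $\mathrm{ch}(A)$ is the length of the longest vertical chord of $A$. The Steiner symmetral of a convex body $A$ contains a double cone over $\pi A$ of height $\mathrm{ch}(A)$, so
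$$|A|\le|\pi A|\,\mathrm{ch}(A)\le k|A|. \tag{2}$$

The likelihood is $|K|^{-n}$ if all $X_i$ lie in $\theta+K$, and zero otherwise. For a trial center $t$ it is maximized by $K=\mathrm{conv}\{\pm(X_i-t)\}$. Thus an ML estimate $\hat\theta$ is any measurable minimizer of
$$V(t)=|\mathrm{conv}\{\pm(X_i-t):1\le i\le n\}|.$$
The convexity below is classical; see Fáry and Rédei (1950) and Rogers and Shephard (1958).

**Proposition 1.** *$V$ is convex. With probability one it has a minimizer, and every minimizer lies in $\theta+C_0K$, where $C_0\geq 1$ depends only on $k$.*

*Proof.* As the trial center moves vertically, the generating points move vertically at constant speeds. The projection of their hull is fixed. The height of the hull above a given point is a maximum of affine functions of time, and $V$ is twice its integral. So $V$ is convex.

Let $P=\mathrm{conv}\{X_i\}$ and $x\in P$. Then $V(x)\le|P-P|\lesssim|P|$. Taking $t-x$ as vertical, (2) gives
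$$V(t)\ge|\mathrm{conv}(P\cup\{2t-x\})|\ge\frac{2\|t-x\|\,|P|}{k\,\mathrm{ch}(P)}.$$
Hence $V(t)\le V(x)$ forces $t-x\in C(P-P)\subset2CK$. □

Here is an informal reading of (1). The midrange in direction $u$ measures $\langle u,\theta\rangle$ with error about $w_n(u)$. There are about $|K|/(nw_n(u)^k)$ essentially different measurements per unit solid angle, and $I_n$ adds up their precisions. In a general body the caps overlap in complicated ways. Lemma 2 is the tool that controls these overlaps.

## 3. Local minimaxity of the ML estimate

Our statements are invariant under translation and scaling. In all proofs we take $\theta=0$ and $|K|=1$.

### 3.1. Two lemmas on caps

For $y\in R^k$, put $d_y(x)=h(y)-\langle x,y\rangle$ and
$$K_y=\{x\in K:d_y(x)\le1\},\qquad v(y)=|K_y|,\qquad D_n=\{y:v(y)\ge1/n\}.$$
Thus $K_{u/w}$ is the cap of width $w$ in direction $u$. With $y=u/w$ we have $dy=w^{-k-1}dw\,du$, so
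$$\|t\|_n^2=\frac{k+2}{n}\int_{D_n}\langle y,t\rangle^2dy.$$

Let $s_u(w)$ be the area of the base of $K_{u/w}$. By symmetry and the Brunn–Minkowski inequality, $s_u$ is nondecreasing on $[0,h(u)]$. On this interval $v(u/w)/w$ is therefore nondecreasing too, and
$$v(u/w)\le w\,s_u(w)\le k\,v(u/w). \tag{3}$$
If $d_y(x_0)=0$, $x_0\in K$ and $a\ge1$, then
$$K_{y/a}\subset x_0+a(K_y-x_0),\qquad v(y/a)\le a^kv(y),\qquad D_{an}\subset aD_n. \tag{4}$$

Given $t\ne0$, let $r(y)=\|t\|/\mathrm{ch}(K_y)=\|t\|_{K_y-K_y}$. Note that $|\langle y,t\rangle|\le r(y)$.

The first lemma is a continuous form of the cap covering method of Bárány and Larman (1988). Polarity is used in a related way by Arya et al. (2024).

**Lemma 1.** *Let $y_0\in R^k$ and $B=K_{y_0}-K_{y_0}$.*

*(a) Every $y\in\frac12y_0+\frac14B^\circ$ satisfies $K_{4y}\subset K_{y_0}\subset K_y\subset K_{y_0/4}$. In particular, $v(y_0)\le v(y)\le4^kv(y_0)$.*

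*(b) This set of vectors has a convex subset $M(y_0)$, of volume $\gtrsim1/v(y_0)$, on which*
$$r(y_0)/8\le|\langle y,t\rangle|\le r(y)\le r(y_0).$$

*(c) If a measurable set $\mathcal Y$ contains $M(y_0)$ for every $y_0\in\mathcal Y_0$, then*
$$\|t\|\,\Big|\bigcup_{y_0\in\mathcal Y_0}\pi K_{y_0}\Big|\lesssim\int_{\mathcal Y}v(y)^2|\langle y,t\rangle|\,dy.$$

*Proof.* (a) Take $x_0\in K$ with $d_{y_0}(x_0)=0$. Let $x\in K$ and $d=d_{y_0}(x)$. By (4), $x-x_0\in\max(1,d)B$, so
$$|\langle x_0-x,y\rangle-d/2|\le\tfrac14\max(1,d).$$
In particular $0\le d_y(x_0)\le1/4$. Now $d_y(x)=d_y(x_0)+\langle x_0-x,y\rangle$. This is at most $1$ if $d\le1$, and at least $d/4$ if $d>1$. The three inclusions follow.

(b) Choose $q\in B^\circ$ with $\langle q,t\rangle=r(y_0)$. Take $M(y_0)=\frac12y_0\pm\frac14(\frac34q+\frac14B^\circ)$, with the sign of $\langle y_0,t\rangle$, or either sign if this is zero.

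(c) Let $\mathcal Y_1=\{y\in\mathcal Y:r(y)\le8|\langle y,t\rangle|\}$. For $z$ in the union, (a) and (b) give $1\lesssim\int_{\mathcal Y_1}v(y)\mathbf 1_{\pi K_y}(z)\,dy$. Integrate over $z$ and use $\|t\||\pi K_y|\le kv(y)r(y)$, which follows from (2). □

Define an operator and its adjoint by
$$\mathcal Rf(y)=\int_{K_y}f(x)\,dx,\qquad\mathcal R^*g(x)=\int g(y)\mathbf 1_{K_y}(x)\,dy.$$

**Lemma 2.** *The operator $\mathcal R:L^2(K)\to L^2(R^k)$, and hence $\mathcal R^*$, has norm at most $e(2\pi)^{k/2}$.*

*Proof.* We rotate a contour, as in the inequality of Fejér and Riesz (1921). It suffices to treat smooth $f\ge0$ with compact support in the interior of $K$. Put $F_u(\zeta)=\int f(x)e^{-\zeta d_u(x)}dx$. Then $\mathcal Rf(su)\le eF_u(s)$ for $s>0$.

The function $F_u$ is entire. By integration by parts, it decays faster than every power in the half-plane $\mathrm{Re}\,\zeta\ge0$. Cauchy's theorem gives
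$$\int_0^\infty F_u(s)^2s^{k-1}ds=i^k\int_0^\infty F_u(is)^2s^{k-1}ds\le\int_0^\infty|\hat f(su)|^2s^{k-1}ds,$$
where $\hat f(y)=\int f(x)e^{i\langle x,y\rangle}dx$. Integrate over $u$ and apply Plancherel's theorem. □

### 3.2. The upper bound

The upper bound does not require exact uniformity. In this subsection, constants may also depend on the number $b$ below.

**Theorem 1.** *Let $X_1,\dots,X_n$ be iid. Suppose $X_i-\theta$ has an even density $f$ which vanishes outside $K$ and satisfies $b^{-1}\le|K|f\le b$ on $K$. There are $C$ and $n_0$, depending only on $k$ and $b$, such that*
$$P\{\|\hat\theta-\theta\|_n>R\}\le CR^{-1/2}\qquad\text{for all }n\ge n_0,\ R>0.$$

The proof compares the mean and variance of the criterion with
$$\Psi(t)=\frac1n\int_{D_n}\rho(\langle y,t\rangle)\,dy,\qquad\rho(x)=\min(x^2,|x|).$$
For $0\le s\le1$ we have $s^2\Psi(t)\le\Psi(st)\le s\Psi(t)$. Let $\omega(t)=\max_{D_n}|\langle y,t\rangle|$, attained at some $y_0$ with $v(y_0)=1/n$. Integration over $M(y_0)\subset D_n$ shows that $\rho(\omega(t))\lesssim\Psi(t)$ and $\omega(t)^2\lesssim\|t\|_n^2$. Since also $\|t\|_n^2\lesssim\max(1,\omega(t))\Psi(t)$, we get
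$$\omega(t)\lesssim\|t\|_n\lesssim1+\Psi(t). \tag{5}$$

Put $Y_i=-X_i$ and $Q(t)=\mathrm{conv}\{\pm(Y_i+t)\}$, so that $V(t)=|Q(t)|$. A superscript $-$ will mean that $Y_n$ is omitted, with normalizing factors unchanged. For fixed $t$, almost surely these polytopes are simplicial and their volumes are locally polynomial in the points. Set
$$Z(t)=n\langle\nabla V(t),t\rangle,\qquad\Delta(t)=n\{V(t)-V(0)\}=\int_0^1Z(st)\,\frac{ds}s. \tag{6}$$

Adding $\pm x$ to a symmetric polytope adds the pyramids with apex $x$ over the facets visible from $x$, and their reflections. Therefore $n\nabla V(t)=\sum_ig_i(t)$, where
$$g_n(t)=\frac{2n}k\sum_F|F|\,\nu_F. \tag{7}$$
Here $F$ runs over the facets of $Q^-(t)$ visible from $Y_n+t$, and $\nu_F$ is the outer unit normal. The other $g_i$ are defined in the same way.

**Lemma 3.** *For every $t$, $EZ(t)\gtrsim\Psi(t)$.*

*Proof.* Write $P_u(a)=P(\langle Y_1,u\rangle>a)$ and $\gamma=\langle u,t\rangle$. Consider $k$ generating points of $Q^-(t)$ which span a hyperplane $H=\{\langle\cdot,u\rangle=a\}$, $a>0$. They form a facet with probability $[1-P_u(a-\gamma)-P_u(a+\gamma)]^{n-k-1}$. This facet is visible from $Y_n+t$ with probability $P_u(a-\gamma)$.

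The affine Blaschke–Petkantschin formula (Schneider and Weil (2008), Section 7.2) states that
$$dx_1\cdots dx_k=(k-1)!\,|\mathrm{conv}(x_1,\dots,x_k)|\,d_Hx_1\cdots d_Hx_k\,da\,du.$$
Apply it to (7), and average the terms for $u$ and $-u$. This gives
$$EZ(t)=\kappa_n\iint\gamma\,[P_u(a-\gamma)-P_u(a+\gamma)]\,A_t(u,a)\,[1-P_u(a-\gamma)-P_u(a+\gamma)]^{n-k-1}da\,du, \tag{8}$$
where $\kappa_n=\frac{n^2}k\binom{n-1}k(k-1)!\asymp n^{k+2}$ and
$$A_t(u,a)=\int_{H^k}|\mathrm{conv}(x_1,\dots,x_k)|^2\prod_{i=1}^k\{f(x_i-t)+f(x_i+t)\}\,d_Hx_i.$$

The integrand in (8) is nonnegative. Put $w=w_n(u)$, and keep only the range $\gamma>0$, $w/2\le h(u)-a+\gamma\le w$. By (3) and (4), sections at depths in $[w/4,w]$ have area $\asymp1/(nw)$. So on this range the first bracket is $\gtrsim\min(\gamma,w)/(nw)$, we have $A_t\gtrsim(nw)^{-k-2}$, and the last factor is $\gtrsim1$. Thus
$$EZ(t)\gtrsim\frac1n\int w_n(u)^{-k}\rho\big(\langle u,t\rangle/w_n(u)\big)\,du\ge\Psi(t).\qquad\square$$

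Only caps with $|\langle y,t\rangle|\le1$ will affect the variance. The next lemma says that such a cap cannot have a very large projection unless $\Psi(t)$ is large.

**Lemma 4.** *If $t\in C_0K$, $y_0\in D_n$ and $|\langle y_0,t\rangle|\le1$, then $r(y_0)^2\lesssim1+\Psi(t)$.*

*Proof.* Replacing $t$ by $t/C_0$, and $y_0$ by $-y_0$ if necessary, assume $t\in K$ and $0\le\langle y_0,t\rangle\le1$. We may assume $R=r(y_0)\ge1$. Put $A=K_{y_0/R}$. By (4), $\mathrm{ch}(A)\le\|t\|$. We show that
$$R^2\lesssim n\|t\||\pi A|\lesssim\Psi(t).$$

Since $\mathrm{ch}(K)\ge2\|t\|$, we have $A\ne K$. So there are $x_j\in K$ with $d_{y_0}(x_j)=4j$ for all integers $0\le j\le R/4$. The set $\frac12(x_j+K_{y_0})$ lies in $A$, and on it $2j\le d_{y_0}\le2j+\frac12$. Along a vertical chord of $A$, $d_{y_0}$ varies by at most $1$. These sets therefore have disjoint projections. By (2), $\|t\||\pi K_{y_0}|\ge R/n$, and the first inequality follows.

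For the second, let $E$ be the John ellipsoid of $A$, shrunk by $1/2$ about its center. Fix $x\in E$, and let $x^+=x+st$ be the highest point of $K$ above it. Then $x^+\in A$, so $s\le1$. Let $u$ be an outer normal of $K$ at $x^+$. As $x$ is interior, $\langle u,t\rangle>0$. Put $y_1=u/(2\langle u,t\rangle)$, so that $d_{y_1}(x)\le1/2$.

The translate of $E$ centered at $x$ lies in $K$. The affine function $d_{y_1}$ is nonnegative on it, and hence at most $1$ on it. Thus $v(y_1)\ge|E|\gtrsim1/n$. By (4), the positive multiple $y_2$ of $y_1$ with $v(y_2)=1/n$ has $r(y_2)\ge\langle y_2,t\rangle\ge c$. Also $x^+\in K_{y_2}$.

So $\pi E$ is covered by projections of caps with $v=1/n$ and $r\ge c$. Lemma 1 gives
$$\|t\||\pi A|\lesssim\|t\||\pi E|\lesssim n^{-2}\int_{D_n\cap\{|\langle y,t\rangle|\ge c/8\}}|\langle y,t\rangle|\,dy\lesssim\Psi(t)/n.\qquad\square$$

Call a cap *free* if its interior contains none of $Y_1,\dots,Y_{n-1}$. Let $\phi(y)=1$ if $y\in D_n$ and either $v(y)\le4^k/n$ or $K_{4y}$ is free. Otherwise let $\phi(y)=0$. Then $E\phi(y)\lesssim e^{-cnv(y)}$. For a deterministic set $\mathcal A$, put
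$$\Xi_{\mathcal A}(x)=n\int_{\mathcal A}\phi(y)v(y)^2|\langle y,t\rangle|\{\mathbf 1_{K_y}(x)+\mathbf 1_{K_y}(-x)\}\,dy,\qquad\Xi=\Xi_{R^k}.$$
Lemma 2, applied conditionally on $Y_1,\dots,Y_{n-1}$, gives
$$nE\,\Xi_{\mathcal A}(Y_n)^2\lesssim\frac1n\int_{D_n\cap\mathcal A}e^{-cnv(y)}\langle y,t\rangle^2dy. \tag{9}$$

Take any free cap containing $x$ or $-x$. If its volume is below $1/n$, widen it to volume $1/n$. The resulting cap $K_{y_0}$ has $\phi=1$ on $M(y_0)$. So by Lemma 1(c), the union $U$ of any family of such free caps satisfies
$$n\|t\||\pi U|\lesssim\Xi_{\mathcal A}(x), \tag{10}$$
provided $\mathcal A$ contains the corresponding sets $M(y_0)$.

**Lemma 5.** *For every $t$, $|Z(t)-Z^-(t)|\lesssim\Xi(Y_n)$. For $t\in C_0K$,*
$$\mathrm{Var}\,Z(t)\lesssim\Psi(t)+\Psi(t)^{3/2}.$$

*Proof.* Label each point $Y_i+t$ by $+1$ and each point $-Y_i-t$ by $-1$. Let $\beta(z)$ be the mean label of the vertices of the upper facet of $Q(t)$ above $z$, with $\beta=0$ outside $\pi Q(t)$. Differentiating the height of $Q(t)$ gives $Z(t)=2n\|t\|\int\beta$. Hence
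$$|Z(t)-Z^-(t)|\le4n\|t\|\,|\{\beta\ne\beta^-\}|.$$
We claim that almost every $z$ with $\beta(z)\ne\beta^-(z)$ lies in $\pi K_{y_0}$ for some free cap which contains $Y_n$ or $-Y_n$ and has $|\langle y_0,t\rangle|\le1$.

If $z\notin\pi Q^-(t)$, take a vertical hyperplane through $z$ which misses $Q^-(t)$. It cuts off such a cap, with $\langle y_0,t\rangle=0$.

Otherwise the upper facets of $Q(t)$ and $Q^-(t)$ above $z$ differ. Each has one of $\pm(Y_n+t)$ on or beyond its hyperplane. At least one of them has a vertex labeled $-1$. Let its hyperplane be $\{\langle\cdot,u\rangle=a\}$, where $\gamma=\langle u,t\rangle>0$. The cap $\{x\in K:\langle x,u\rangle\ge a-\gamma\}$ is free. It contains the unshifted position $\pm Y_i$ of every generating point on or beyond the hyperplane. So it contains $Y_n$ or $-Y_n$, and its projection contains $z$. The vertex labeled $-1$ shows that its width is at least $2\gamma$. This proves the claim.

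Widening a cap preserves $|\langle y_0,t\rangle|\le1$. The first assertion follows from (10). For $t\in C_0K$, Lemmas 4 and 1(b) allow us to use (10) with $\mathcal A=\{|\langle y,t\rangle|\le C(1+\Psi(t))^{1/2}\}$. The inequality of Efron and Stein (1981), brought to random polytopes by Reitzner (2003), gives $\mathrm{Var}\,Z\le nE(Z-Z^-)^2$. By (9), this is $\lesssim(1+\Psi(t))^{1/2}\Psi(t)$. □

*Proof of Theorem 1.* The function $m(t)=E\Delta(t)$ is even and convex. By (6), Lemmas 3 and 5, and Minkowski's inequality,
$$m(t)\gtrsim\Psi(t),\qquad\mathrm{Var}\,\Delta(t)\lesssim m(t)+m(t)^{3/2}\qquad(t\in C_0K).$$

Let $R\ge1$ and $B=\{m\le R\}\cap C_0K$. Choose a set $\mathcal V\subset B$ whose convex hull contains $B/2$. Choose also a $\frac14$-net $\mathcal N$, in the norm $\|\cdot\|_B$, inside $\{t\in C_0K:\|t\|_B=2\}$. Both sets can be taken with at most $C$ points, and $m>R$ on $\mathcal N$. By Chebyshev's inequality, with probability at least $1-CR^{-1/2}$,
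$$\Delta\le\tfrac32R\ \text{ on }\mathcal V,\qquad\Delta>\tfrac34R\ \text{ on }\mathcal N.$$

Suppose this event occurs and $\|\hat\theta\|_B>4$. The point $t\in[0,\hat\theta]$ with $\|t\|_B=4$ lies in $C_0K$ by Proposition 1, and $\Delta(t)\le0$. Some $\tau\in\mathcal N$ has the form $(t+q)/2$ with $q\in B/2$. Convexity gives $\Delta(\tau)\le\frac34R$, a contradiction.

Hence $m(\hat\theta/4)\le R$ on this event, and (5) gives $\|\hat\theta\|_n\lesssim R$. Rescaling $R$ finishes the proof. □

### 3.3. The lower bound

The floating body of $K$ is
$$K_{[n]}=\{x:\langle x,u\rangle\le h(u)-w_n(u)\text{ for all unit }u\}.$$
By (4), it contains $K/2$. Let $\mathcal U_n(K)$ be the class of convex bodies $K'=-K'$ with $K_{[n]}\subset K'\subset K$. These differ from $K$ only within caps in which at most one observation is expected.

**Theorem 2.** *Let the observations be uniform and $n\ge n_0(k)$. For every $K$ and $\theta$:*

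*(i) $I_n(K')\asymp I_n(K)$ for all $K'\in\mathcal U_n(K)$.*

*(ii) For every estimate $\tilde\theta$ and every unit vector $u$,*
$$\sup_{K'\in\mathcal U_n(K),\ \|\theta'-\theta\|_n\le1}P_{\theta',K'}\big\{|\langle u,\tilde\theta-\theta'\rangle|\ge c\,\sigma_n(u)\big\}\ge\tfrac13.$$

**Remark 1.** By (i) and Theorem 1, the ML estimate attains this order uniformly over the same neighborhood. The estimate $\tilde\theta$ in (ii) may depend on $K$ and $u$, whereas $\hat\theta$ depends on neither.

*Proof.* **Step 1:** We prove (i). Let $\tilde K$ be the cap of volume $C_1/n$ in direction $u$, and let $E$ be its John ellipsoid shrunk by $1/2$. A halfspace containing a point of $E$ cuts from $K$ a volume of at least $|E|/2$. This exceeds $1/n$ if $C_1$ is large, and then $E\subset K_{[n]}\subset K'$.

So the cap of $K'$ in direction $u$ with volume $|K'|/n$ lies in $\tilde K$. Its width is $\lesssim w_n(u)$. Its sections have area $\lesssim1/(nw_n(u))$ and $|K'|\ge2^{-k}$, so its width is also $\gtrsim w_n(u)$. Now use (1).

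**Step 2:** We construct a prior. Let $\Pi$ be a Poisson process on $\{y:v(y)<1/n\}$ with intensity $\lambda v(y)\,dy$. The constant $\lambda=\lambda(k)$ is chosen below. Put
$$K'=\{x\in K:|\langle x,y\rangle|\le h(y)-1\text{ for all }y\in\Pi\}\in\mathcal U_n(K).$$
The prior is the law of $K'$ reweighted by $|K'|^n/E|K'|^n$. This weight cancels the normalization of the likelihood. So the marginal density of the sample, for center $0$, is $q=e^{-U}/E|K'|^n$ on $K^n$, where
$$U(x_1,\dots,x_n)=\int\Phi_u\big(h(u)-\max_i|\langle x_i,u\rangle|\big)du,\qquad\Phi_u(d)=\lambda\int_d^{\max(d,w_n(u))}\frac{v(u/w)}{w^{k+1}}dw.$$
Let $W(x)$ be the same expression for one point. It is the mean number of points of $\Pi$ that cut off $x$.

**Step 3:** We record two facts about $W$. First,
$$W(x)\ge\lambda(cj-C)\quad\text{if }x\text{ lies in a cap of volume at most }2^{k-j}/n. \tag{11}$$
Indeed, widen this cap to each of the volumes $8^{-kl}/n$, $l\ge1$, that exceed $2^{k-j}/n$. The corresponding sets $M$ of Lemma 1 are disjoint and lie in $\{v<1/n\}$. Each contributes at least $c\lambda$ to $W(x)$.

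Second, the one-point marginal of $q$ satisfies
$$q_1(x)\le2^ke^{-c_1W(x)}, \tag{12}$$
with $c_1$ independent of $\lambda$. To see this, let $K''$ be built from the points of $\Pi$ that do not cut off $x$. Each remaining point multiplies the $n$th power of the volume by at least $(1-2^{k+1}/n)^n\ge c_1$. Their number is Poisson with mean $W(x)$, independently of $K''$. Hence
$$E|K'|^n\ge e^{-(1-c_1)W(x)}E|K''|^n,\qquad E\big[|K'|^n\mathbf 1_{K'}(x)\big]=e^{-W(x)}E|K''|^n.$$
Together with $|K'|\ge2^{-k}$, these give (12).

**Step 4:** We bound the Fisher information of $q$. The function $U$ is locally Lipschitz in the interior of $K^n$. Let $U_i$ be its derivative in the variable $x_i$ along $t$. Almost everywhere, $|U_i|\le2N(x_i)$, where
$$N(x)=\int|\Phi_u'(d_u(x))|\,|\langle u,t\rangle|\,du\lesssim\lambda\int_{\{v\le2^k/n\}}v(y)|\langle y,t\rangle|\mathbf 1_{K_y}(x)\,dy.$$
The last inequality follows from (4) on keeping only $y=u/w$ with $d_u(x)\le w\le2d_u(x)$.

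Split the right side into terms $N_j$, $j\ge0$, according to $2^{k-j-1}<nv(y)\le2^{k-j}$. The $j$th range lies in $2^jD_n$, so Lemma 2 gives
$$n\int N_j^2\lesssim\lambda^22^{j(k+2)}\|t\|_n^2.$$
Where $N_j\ne0$, (11) applies. Thus, for $\lambda$ large enough, the $L^2$ norms of $N_je^{-c_1W/2}$ are bounded by a convergent geometric series. By (12), $n\int N^2q_1\lesssim\|t\|_n^2$.

The reflection $x_i\mapsto-x_i$ preserves $q$, changes the sign of $U_i$, and preserves $U_l$ for $l\ne i$. So the cross terms vanish, and
$$\int\Big(\sum_iU_i\Big)^2q=n\int U_1^2q\lesssim\|t\|_n^2.$$

**Step 5:** By (11), $q$ tends to zero at the boundary of $K^n$. With Step 4, this shows that $\sqrt q$, extended by zero, is absolutely continuous on almost every line parallel to $(t,\dots,t)$. Hence the Hellinger distance between $q$ and its translate by $(t,\dots,t)$ is $\lesssim\|t\|_n$, and so is the total variation distance.

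Take $t=\delta I_n^{-1}u/\sigma_n(u)$, so that $\|t\|_n=\delta$ and $\langle u,t\rangle=\delta\sigma_n(u)$. For a small constant $\delta$ the total variation distance is at most $1/3$. Under one of the two mixtures, the error is then at least $\delta\sigma_n(u)/2$ with probability at least $1/3$. □

## 4. Convergence in distribution

On the line, the ML estimate is the midrange and its limit is not normal. For $k\ge2$ it combines many midranges. We show that the limit is normal whenever the estimate is much more accurate than each of them.

Keep the normalization $\theta=0$, $|K|=1$. Let $G=n\nabla V(0)$, $J_n=E\,GG^\top$ and, in the notation of (8),
$$H_n=2\kappa_n\int\!\!\int_0^{h(u)}uu^\top s_u(h(u)-a)\,A_0(u,a)\,[1-2P_u(a)]^{n-k-1}da\,du.$$

**Theorem 3.** *Let the observations be uniform. Let $k$ be fixed, while $K$ may depend on $n$. Suppose*
$$\ell_n=\sup_u\sigma_n(u)/w_n(u)\longrightarrow0. \tag{13}$$
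*Then $H_n\asymp J_n\asymp I_n$ for large $n$, and with $\Sigma_n=H_n^{-1}J_nH_n^{-1}$,*
$$\Sigma_n^{-1/2}(\hat\theta-\theta)\xrightarrow{\mathcal D}N(0,\mathrm{Id}).$$

The main difficulty is that a point very near the boundary may belong to a great many caps. Let $\Omega_x=\{y:x\in K_y\}=(K-x)^\circ$ and $\chi(x)=|\Omega_x|$. Lemma 2 improves itself to show that points with large $\chi$ contribute little.

**Lemma 6.** *If $g$ is supported in $D_n$ and $T\ge2$, then*
$$\int_{\{\chi>Tn\}}(\mathcal R^*g)^2\lesssim\frac1{\log T}\int g^2.$$

*Proof.* By Lemma 2 we may take $T$ large. By duality it suffices to show $\int_{D_n}(\mathcal Rf)^2\lesssim\int f^2/\log T$ for $f\ge0$ vanishing outside $\{\chi>Tn\}$.

Let $x$ be interior to $K$ with $\chi(x)>Tn$. Let $y_1+E$, with $E=-E$, be the John ellipsoid of $\Omega_x$. For $x'\in K_{y_1}$ and $z\in E$ we have $\langle x'-x,y_1\rangle\ge-1$ and $\langle x'-x,y_1+z\rangle\le1$. So $K_{y_1}\subset x+2E^\circ$, and $v(y_1)\lesssim1/(Tn)$.

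Now let $y\in D_n\cap\Omega_x$, and put $y(s)=(y+sy_1)/2\in\Omega_x$ for $0\le s\le1$. If $x'\in K_{y(s)}$, then $\langle x'-x,y+sy_1\rangle\ge-2$, while each of $\langle x'-x,y\rangle$ and $\langle x'-x,sy_1\rangle$ is at most $1$. Hence $K_{y(s)}\subset K_{y/4}$ and $K_{y(1)}\subset K_{y_1/4}$. By continuity of $v$, for each $\epsilon\in[C/(Tn),1/n]$ some cap of volume $\epsilon$ contains $x$ and lies in $K_{y/4}$.

Put $\mathcal S_\epsilon=\{\epsilon\le v\le4^k\epsilon\}$. For $y\in D_n$, Lemma 1 now gives
$$\mathbf 1_{K_y}(x)\lesssim\int_{\mathcal S_\epsilon}\mathbf 1_{K_{y'}}(x)\,|K_{y'}\cap K_{y/4}|\,dy'.$$
Integrating against $f$, we get $\mathcal Rf(y)\lesssim\mathcal R\mathcal R^*(\mathbf 1_{\mathcal S_\epsilon}\mathcal Rf)(y/4)$. By Lemma 2, $\int_{D_n}(\mathcal Rf)^2\lesssim\int_{\mathcal S_\epsilon}(\mathcal Rf)^2$. Sum over $\asymp\log T$ disjoint sets $\mathcal S_\epsilon$ and use Lemma 2 again. □

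*Proof of Theorem 3.* Consider $t\ne0$ with $\|t\|_n$ bounded. All $o(1)$ terms are uniform over such $t$. By the Cauchy–Schwarz inequality and Lemma 1(b),
$$|\langle y,t\rangle|\le\ell_n\|t\|_n,\qquad r(y)\le8\ell_n\|t\|_n\qquad(y\in D_n). \tag{14}$$

**Step 1: Truncation.** For large constants $L$ and $T$, put
$$\Gamma(x)=2n\,\mathbf 1\{\chi(x)\le Tn\}\int_{\{1\le nv\le4^kL\}}v(y)^2|\langle y,t\rangle|\mathbf 1_{K_y}(x)\,dy,$$
$$\Xi^*=\Xi_{\{v>L/n\}}+\mathbf 1\{\chi>Tn\}\,\Xi.$$
The function $\Gamma$ is even and deterministic, and $\Xi\le\Gamma+\Xi^*$. By (9), (14) and Lemmas 2 and 6,
$$nE\,\Xi^*(Y_n)^2\lesssim\Big(e^{-cL}+\frac1{\log T}\Big)\|t\|_n^2,\qquad n\int\Gamma^2\lesssim L^4\|t\|_n^2,\qquad\sup\Gamma\lesssim L^2T\ell_n\|t\|_n. \tag{15}$$

**Step 2: Normality of the score.** Write $\langle G,t\rangle=\sum\xi_i$, where $\xi_i=\langle g_i(0),t\rangle$. Define $\tilde\xi_i$ by keeping in (7) only facets whose hyperplanes cut off caps of volume at most $L/n$, and by setting $\tilde\xi_i=0$ if $\chi(Y_i)>Tn$.

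We have $|F||\langle\nu_F,t\rangle|=\|t\||\pi F|$. The projections of the upper facets do not overlap, and neither do those of the lower facets. Each visible facet lies in a free cap containing $Y_n$. So (10) gives
$$|\xi_n|\lesssim\Xi(Y_n),\qquad|\tilde\xi_n|\lesssim\Gamma(Y_n),\qquad|\xi_n-\tilde\xi_n|\lesssim\Xi^*(Y_n).$$

Replacing $Y_i$ by $-Y_i$ changes the signs of $\xi_i$ and $\tilde\xi_i$ and leaves the other terms alone. So, given the pairs $\{\pm Y_i\}$, both sums are Rademacher sums. In particular $t^\top J_nt=nE\xi_n^2\lesssim\|t\|_n^2$ by (9), and
$$E\Big(\sum\xi_i-\sum\tilde\xi_i\Big)^2\lesssim nE\,\Xi^*(Y_n)^2. \tag{16}$$

Let $\psi(x,x')$ indicate that $x$ and one of $\pm x'$ lie in a common cap of volume at most $L/n$. Deleting $Y_n$ changes $\tilde\xi_i$, $i<n$, only if $\psi(Y_i,Y_n)=1$. By Lemma 1,
$$\psi(x,x')\lesssim\frac Ln\int_{\{v\le4^kL/n\}}\mathbf 1_{K_y}(x)\{\mathbf 1_{K_y}(x')+\mathbf 1_{K_y}(-x')\}\,dy.$$
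Thus $\int\psi(x,x')dx'\lesssim L^2T/n$ when $\chi(x)\le Tn$. By Lemma 2, the operator with kernel $\psi$ has norm $\lesssim L/n$ on $L^2(K)$. The Efron–Stein inequality now gives
$$\mathrm{Var}\sum\tilde\xi_i^2\lesssim nE\Big(\Gamma(Y_n)^2+\sum_{i<n}\Gamma(Y_i)^2\psi(Y_i,Y_n)\Big)^2\le C_{L,T}\,n\int\Gamma^4=o(1).$$

So $\sum\tilde\xi_i$ has uniformly small coefficients, and its conditional variance concentrates at its bounded mean. Apply Lindeberg's theorem conditionally, and then let $L,T\to\infty$ in (16). The bounded Lipschitz distance between the law of $\langle G,t\rangle$ and $N(0,t^\top J_nt)$ tends to zero.

**Step 3: $J_n\gtrsim I_n$.** Suppose $Y_n$ lies vertically above an upper facet $F$ of $Q^-(0)$. Then every visible facet is an upper facet, so $\xi_n\ge(2n/k)|F|\langle\nu_F,t\rangle$. The columns above different facets do not overlap.

Consider $y=u/w$ with $1\le nv(y)\le8^k$ and $\gamma=\langle u,t\rangle>0$. Let $A$ be the base of $K_y$. By (3), $|A|\asymp1/(nw)$, and $K_y$ contains a cone over $A$ of volume at least $v(y)/k$. By (2), the longest vertical chord of this cone has length $\gtrsim\|t\|/r(y)$. Its lower end $x_0$ lies in $A$, since otherwise dilation from the apex would lengthen it. By convexity, the column of $K$ above any $F\subset(x_0+A)/2$ has volume $\gtrsim|F|\gamma/r(y)$. The Blaschke–Petkantschin formula gives
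$$nE\xi_n^2\gtrsim n^{k+3}\iint(nw)^{-k-4}\frac{\gamma^3}{r(u/w)}\,dw\,du\asymp\frac1n\int_{\{1\le nv\le8^k\}}\frac{|\langle y,t\rangle|^3}{r(y)}\,dy, \tag{17}$$
where the double integral is over the range just described.

For $y_0\in D_n\setminus\frac12D_n$ we have $1\le nv(y_0)\le2^k$, and Lemma 1 gives
$$\langle y_0,t\rangle^2\lesssim\frac1n\int_{M(y_0)}\frac{|\langle y,t\rangle|^3}{r(y)}\,dy.$$
If $y\in M(y_0)$, then $K_y\subset K_{y_0/4}$. So $y_0$ lies in $4(K_y-K_y)^\circ$, a set of volume $\lesssim n$. Integration over $y_0$ shows that the right side of (17) is $\gtrsim\|t\|_n^2$.

**Step 4: Linearization.** We show that
$$\mathrm{Var}\{Z(t)-\langle G,t\rangle\}=o(1)\|t\|_n^2. \tag{18}$$
Deleting $Y_n=x$ changes this statistic by $n\{\alpha'(1)-\alpha'(0)\}$, where
$$\alpha(s)=|Q(st)|-|Q^-(st)|=2\sum_F|\mathrm{conv}(F\cup\{x+st\})|$$
and $F$ runs over the facets of $Q^-(st)$ visible from $x+st$. The change is $\lesssim\Xi(x)$ in absolute value. For $s=1$ this is Lemma 5. For $s=0$, use the same formula with $\beta$: the new facets lie in free caps containing $\pm x$, so (10) applies.

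Fix $x$ with $\Gamma(x)>0$ and a large constant $L'$. Choose $y_1\in\Omega_x$ with $1\le nv(y_1)\le4^kL$. We first confine all small caps containing $x$. Put $O=2(\Omega_x-\Omega_x)$, so that $|O|\lesssim Tn$. By Lemma 1(a), $(K_y-K_y)^\circ\subset O$ for every $y\in\Omega_x$. If also $v(y)\le L'/n$, this polar has volume $\gtrsim n/L'$, so by (2) it contains $cO/(TL')$. Taking polars,
$$K_y-K_y\subset CTL'(K_{y_1}-K_{y_1}).$$
Thus all these caps lie in $K^*=K_{y_1/(1+CTL')}$, whose volume is $O(1/n)$ for fixed $L,T,L'$.

At time $s\in[0,1]$, move $x$, $Y_i$ and $-Y_i$ to $x+st$, $Y_i+st$ and $-Y_i-st$, for $i<n$. Consider two events.

(a) No free cap of volume at least $L'/n$ contains $x$ or $-x$.

(b) Among $x$ and those $\pm Y_i$ that start in $K^*$, no $k+1$ points are affinely dependent at any time.

By Lemma 1 and Markov's inequality, (a) fails with probability at most
$$C\int_{\Omega_x\cap\{v\ge L'/n\}}v(y)e^{-cnv(y)}dy\lesssim Te^{-cL'}.$$

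For (b), map the John ellipsoid of $K^*$ to the unit ball. By (14), the image of $t$ has length $o(1)$. The number of points $\pm Y_i$ in $K^*$ has bounded mean, and given this number they are independent and uniform. Each lies within $\delta$ of a given hyperplane with probability $O(\delta)$. So the initial volumes of all simplices in (b) are bounded away from zero in probability, uniformly in $x$. They change by $o(1)$ during the motion. Hence (b) fails with probability $o(1)$.

Suppose both events hold. Let a facet visible at time $s$ lie in $\{\langle\cdot,u\rangle=a\}$. The cap $\{x'\in K:\langle x',u\rangle\ge a-s|\langle u,t\rangle|\}$ contains $x$ and the starting position of every point on this facet. Either this cap or its reflection is free. By (a) the cap lies in $K^*$, so by (b) the facet carries exactly $k$ points.

The set of times at which a given $k$-tuple is a visible facet is therefore open. It is also closed, since by (b) the tuple stays affinely independent of $x+st$. So the list of visible facets never changes. The signed volume of a simplex whose vertices move parallel to $t$ at constant speeds is affine in $s$. Hence $\alpha$ is affine, and the change is zero.

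By the Efron–Stein inequality, the variance in (18) is
$$\lesssim nE\,\Xi^*(Y_n)^2+\{Te^{-cL'}+o(1)\}\,n\int\Gamma^2.$$
Let $n\to\infty$, then $L'\to\infty$, then $L,T\to\infty$. By (15), this proves (18).

**Step 5: The mean.** We show that
$$EZ(t)=t^\top H_nt+o(1)\|t\|_n^2. \tag{19}$$
In (8), substitute $a=h(u)-zw$, where $w=w_n(u)$. By (14), $\gamma=o(w)$, so only $z>-1$ matters. Let $\tilde K$ be the cap of width $(z+2)w$. By (14), $t\in o(1)(\tilde K-\tilde K)$.

The points in the integral $A_t$ lie in a translate of $2(\tilde K-\tilde K)$, whose sections orthogonal to $u$ have area $\lesssim(z+2)^k/(nw)$. Also $P_u(a)\ge z/n$ for $z\ge1$. So the integrands of both $EZ(t)$ and $t^\top H_nt$, with respect to $dz\,du$, are bounded by
$$C(z+2)^Ce^{-z/2}\,\frac{\gamma^2}{nw^{k+2}}.$$
This gives $H_n\lesssim I_n$. The range $\frac12\le z\le1$ gives $H_n\gtrsim I_n$, as in Lemma 3.

It remains to show that the ratio of the two integrands tends to $1$, uniformly for $z$ in a compact subset of $(0,\infty)$. For such $z$, the hyperplane contains a point $x_0$ with $x_0+c'(\tilde K-\tilde K)\subset\tilde K$, where $c'>0$ depends only on $k$ and the compact set. To find $x_0$, join the center of the John ellipsoid of $\tilde K$ to the top or the base of $\tilde K$.

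For $|s|\le1$, the set $\tilde K+st$ therefore lies between the dilates of $\tilde K$ about $x_0$ with ratios $1\pm o(1)$. It follows that $A_t/A_0\to1$, and that the first bracket in (8) is $2\gamma s_u(zw)(1+o(1))$. Finally, $n|P_u(a\pm\gamma)-P_u(a)|\to0$. This proves (19).

**Step 6: Conclusion.** By (6), (18) and (19), for each fixed $z\in R^k$ and $t=I_n^{-1/2}z$,
$$\Delta(t)=\langle G,t\rangle+\tfrac12t^\top H_nt+o_P(1).$$
Every subsequence has a further subsequence along which $I_n^{-1/2}H_nI_n^{-1/2}$ and $I_n^{-1/2}J_nI_n^{-1/2}$ converge to positive definite matrices. By Step 2, $I_n^{-1/2}G$ then has a normal limit.

Suppose convex random functions are pointwise approximated in probability by a fixed positive definite quadratic plus a tight linear term. Then their minimizers are within $o_P(1)$ of the minimizer of the approximation (Hjort and Pollard (1993)). Thus $\|\hat\theta+H_n^{-1}G\|_n=o_P(1)$, and the theorem follows. □

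## 5. Discussion

### 5.1. The slowest and the fastest rates

**Corollary 1.** *For all $K$ and $t$,*
$$n^{(k+3)/(2k+2)}\|t\|_K\lesssim\|t\|_n\lesssim n\|t\|_K.$$
*For fixed $K$ and $t$, $\|t\|_n$ has exact order $n$ if some facet (face of dimension $k-1$) of $K$ is not parallel to $t$. Otherwise $\|t\|_n=o(n)$.*

*Proof.* Let $\Lambda=n^{-1}\int_{D_n}|\langle y,t\rangle|dy$. By (2), $\|t\||\pi K|\asymp\|t\|_K$. The projections of the caps of volume $1/n$ cover $\pi K$, so Lemma 1(c) gives $\Lambda\gtrsim n\|t\|_K$. By Lemma 3, $\Psi(st)\lesssim EZ(st)\le2ns\|t\||\pi K|$. Dividing by $s$ and letting $s\to\infty$, we find $\Lambda\asymp n\|t\|_K$.

Now $\|t\|_n^2\lesssim\omega(t)\Lambda$, and (5) gives the upper bound.

For $y\in2D_n\setminus D_n$, the cap $K_y$ lies in $K\setminus K_{[n]}$ and has volume $\gtrsim1/n$. Lemma 2, applied to the indicator of $K\setminus K_{[n]}$, gives $|D_n|\lesssim n^2|K\setminus K_{[n]}|$. Bárány and Larman (1988) proved $|K\setminus K_{[n]}|\lesssim n^{-2/(k+1)}$ for every convex body of volume one. The lower bound follows from $\Lambda^2\le n^{-1}|D_n|\,\|t\|_n^2$.

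A facet $F$ with normal $u$ has $w_n(u)\le1/(n|F|)$, so $\omega(t)\ge n|F||\langle u,t\rangle|$, and (5) applies. In the other direction, (3) gives $\omega(t)/n\le\sup_u|\langle u,t\rangle|s_u(w_n(u))$. If $u_n\to u$, every limit of the corresponding sections lies in the face with normal $u$. So this supremum tends to zero if all facets are parallel to $t$, and then $\|t\|_n^2\lesssim\omega(t)\Lambda=o(n^2)$. □

Thus the ML estimate improves on the $n^{-1/2}$ error of the sample mean at every body, by a factor of order at least $n^{1/(k+1)}$. The rate can also depend on the direction. For a circular cylinder in $R^3$, the axial coordinate of the center is found at rate $1/n$, while the local minimax rate for the other two coordinates is slower.

### 5.2. The $L_p$ balls

**Corollary 2.** *Let $K$ be the unit $L_p$ ball, $1\le p\le\infty$. Then $\sigma_n(u)$ has the order given in Section 1, with constants depending on $p$ and $k$. For $1<p\le k+3$, condition (13) holds.*

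*Proof.* The cases $p=1,\infty$ follow from Corollary 1. Let $1<p<\infty$. By symmetry $I_n$ is a multiple of the identity, and $\sigma_n^{-2}\asymp n^{-1}\int_{D_n}\|y\|^2dy$. It suffices to consider boundary points $x$ proportional to $(z_1,\dots,z_{k-1},1)$, with $0\le z_i\le1$. The normal $u$ is proportional to $(z_1^{p-1},\dots,z_{k-1}^{p-1},1)$, and $du\asymp\prod z_i^{p-2}dz_i$.

We first show that, for small $w$,
$$v(u/w)\asymp w\prod_{i<k}l_i,\qquad l_i=\sqrt w\,\max(z_i,w^{1/p})^{1-p/2}. \tag{20}$$
Put $d=-p\sum x_i^{p-1}\delta_i$, which is comparable to the depth of $x+\delta$. Then $x+\delta\in K$ exactly when $\sum R_i\le d$, where
$$R_i=|x_i+\delta_i|^p-x_i^p-px_i^{p-1}\delta_i\asymp\delta_i^2(x_i+|\delta_i|)^{p-2}.$$
If $\sum R_i\le w$, then $|\delta_i|\lesssim l_i$ for $i<k$. Conversely, suppose $|\delta_i|\le\epsilon l_i$ for $i<k$ and $w/2\le d\le w$. Then $|\delta_k|\lesssim w+\epsilon\sqrt w$, so $\sum R_i\le w/2$ when $\epsilon$ and $w$ are small. The coordinates $(\delta_1,\dots,\delta_{k-1},d)$ have Jacobian $\asymp1$, and (20) follows.

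Decompose dyadically, with $w\asymp2^{-l}$ and $\max(z_i,w^{1/p})\asymp2^{-j_i}$, where $0\le j_i\le l/p$. Put $|j|=\sum j_i$. The corresponding set of directions has measure $\asymp2^{-(p-1)|j|}$. By (20), membership in $D_n$ amounts to
$$l\le l(j)+O(1),\qquad l(j)=\frac{2\log_2n+(p-2)|j|}{k+1}.$$
Summing $2^{(k+2)l-(p-1)|j|}$ over $l$ gives
$$\sigma_n^{-2}\asymp n^{(k+3)/(k+1)}\sum_{j:\ p\max_i j_i\le l(j)+O(1)}2^{(p-k-3)|j|/(k+1)}.$$

For $p<k+3$ the sum is $\asymp1$. For $p\ge k+3$, put $j^*=\log_2n/(p+k-1)$. The constraint forces $\max j_i\le j^*+O(1)$. It admits a point with all coordinates equal to $j^*-O(1)$, and all $j$ with $\max j_i\le c\log n$. So the sum is $\asymp(\log n)^{k-1}$ for $p=k+3$, and $\asymp2^{(k-1)(p-k-3)j^*/(k+1)}$ for $p>k+3$. In the last case $\sigma_n^{-2}\asymp n^{2p/(p+k-1)}$.

Finally, (20) gives $\min_uw_n(u)\gtrsim n^{-2/(k+1)}$ for $p\le2$, and $\min_uw_n(u)\gtrsim n^{-p/(p+k-1)}$ for $p\ge2$. Comparison with $\sigma_n$ proves (13) for $1<p\le k+3$. □

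For $p>k+3$, the $2k$ flattest points of the boundary supply most of the information. The ML estimate gives them the right order of weight without being told where they are.

### 5.3. Confidence intervals and remaining questions

Intervals of the optimal order need no estimate of $I_n$. Take $\hat\theta$ to be the centroid of the set of minimizers, so that $\hat\theta-\theta$ is symmetrically distributed. Following Kuchibhotla et al. (2024), split the sample into a fixed number $B$ of equal parts and report the range of the $B$ estimates of $\langle u,\theta\rangle$. By symmetry, this interval has coverage at least $1-2^{1-B}$. By Theorem 1 and (4), its length is $O_P(\sigma_n(u))$, uniformly in $K$.

Optimality has been proved only up to constants depending on $k$. We have not determined the sharp constant, nor the weak limit when (13) fails. The nonconvex balls with $p<1$, which Tsai and DasGupta also allowed, are outside our model.

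## References

[1] Arya, S., da Fonseca, G. D. and Mount, D. M. (2024). Economical convex coverings and applications, *SIAM J. Comput.*, **53**.

[2] Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body, *Stochastic Process. Appl.*, **126**, 3716–3732.

[3] Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes, *Mathematika*, **35**, 274–291.

[4] Brunel, V.-E. (2018). Methods for estimation of convex sets, *Statist. Sci.*, **33**, 615–632.

[5] Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

[6] Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Ann. Statist.*, **9**, 586–596.

[7] Fáry, I. and Rédei, L. (1950). Der zentralsymmetrische Kern und die zentralsymmetrische Hülle von konvexen Körpern, *Math. Ann.*, **122**, 205–220.

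[8] Fejér, L. and Riesz, F. (1921). Über einige funktionentheoretische Ungleichungen, *Math. Z.*, **11**, 305–314.

[9] Gayraud, G. (1997). Estimation of functionals of density support, *Math. Methods Statist.*, **6**, 26–46.

[10] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes, arXiv:1107.3806.

[11] Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation, *Proc. Conference on Learning Theory*.

[12] Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls, *J. Roy. Statist. Soc. Ser. B*, **86**, 586–622.

[13] Last, G. and Molchanov, I. (2022). Poisson hulls, arXiv:2212.02150.

[14] Reitzner, M. (2003). Random polytopes and the Efron–Stein jackknife inequality, *Ann. Probab.*, **31**, 2136–2166.

[15] Ripley, B. D. and Rasson, J.-P. (1977). Finding the edge of a Poisson forest, *J. Appl. Probab.*, **14**, 483–491.

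[16] Rogers, C. A. and Shephard, G. C. (1958). Some extremal problems for convex bodies, *Mathematika*, **5**, 93–102.

[17] Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*, Springer, Berlin.

[18] Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.*, **3**, 267–284.

[19] Tsai, W.-C. and DasGupta, A. (2004). On the strong consistency, weak limits and practical performance of the ML estimate and Bayesian estimates of a symmetric domain in $R^k$, in *A Festschrift for Herman Rubin*, IMS Lecture Notes Monogr. Ser., **45**, 291–308.

[20] Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.
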